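# Global Convergence of Gradient Layers for Smooth Shift-Invariant Critics and Data of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient layer moves each generated sample by a small step along the gradient of a Wasserstein critic. Nitanda and Suzuki proposed stacking such layers to avoid the local optima of finite-dimensional generators, and proved convergence to stationarity. We prove a global guarantee for this iteration, with no noise added to the layers. We assume a data density of bounded variation, an initial distribution of finite entropy, and finite first moments. The critics are nearly optimal in an arbitrary shift-invariant class of smooth 1-Lipschitz functions. If the class computes the 1-Wasserstein distance within an additive error $a$ and the learning rate is small, the distance to the data falls geometrically to a level that vanishes with $a$. For compact supports this level is $1/\log(1/a)$ up to iterated logarithms, and we show that this rate is sharp in the worst case. The key is that a critic which cannot be improved by translation can remove only a bounded amount of entropy per unit time. We also give one data distribution on two line segments for which, at every small learning rate, exact Kantorovich potentials drop a mode forever from a suitable singular initialization.

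## 1 Introduction

Generative adversarial networks (GANs) [7] and Wasserstein GANs (WGANs) [2] are usually justified by an idealized picture: an optimal critic and an unrestricted generator should drive the generated distribution to the data. The *gradient layer* of Nitanda and Suzuki [15] turns this picture into an algorithm. One trains a critic $f$, appends the map $x\mapsto x+\eta\nabla f(x)$ to the generator, and repeats. They proved that the functional gradient becomes small under a smoothness assumption on the loss. They also argued informally that it should not vanish before the data are reached, because the loss approximates the Wasserstein distance.

This argument has a gap. A critic with an almost optimal value may be flat on a thin set, and samples that enter this set stop moving. Moreover, the layers themselves compress the generated distribution, so they might collect much of its mass on exactly such a set. A global guarantee has to control this form of collapse.

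In this study, we show that a simple symmetry controls it. A network with a free bias in its first layer can be translated in the input space. At an optimum of the critic, no translation improves the objective. The resulting second-order condition bounds the rate at which gradient layers remove entropy by the total variation of the data density, whatever the size and architecture of the critic. We then show that a distribution with controlled entropy cannot place much mass where a nearly optimal critic points in the wrong direction.

These facts give our main result, Theorem 1. Suppose that the data density has bounded variation, the initial entropy is finite, and both first moments are finite. Then gradient layers with a small learning rate reach any prescribed accuracy, provided that the critics are nearly optimal in a sufficiently rich, shift-invariant class of smooth 1-Lipschitz functions. The data may have many modes with disjoint supports, and the initial distribution may miss all of them. The critic class need not be convex, and its maximizer need not be unique.

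We complement this with two negative results. The required accuracy of the class is exponentially small in the reciprocal of the target error, and Theorem 2 shows that this cannot be avoided at this level of generality. Theorem 3 shows that for singular data and a singular initialization, even exact critics with gradients of unit length can cycle at every small learning rate.

The closest work is by Milne, Bilocq, and Nachman, who study the same iteration with exact Kantorovich potentials. They prove geometric decrease as long as the step is shorter than every transport distance [13], and decrease in one step if more than half of the mass is at least one step from its destination [14]. Malik and Huang [11] obtain subsequential limits of this scheme as the learning rate vanishes. For smooth critics, Chu, Minami, and Fukumizu [4] prove stationarity. Convergence to the data is known for the flows of particular losses, including certain kernel discrepancies [3] and the sliced Wasserstein distance with an isotropic Gaussian target [5]. The latter work also estimates the entropy along the flow. By contrast, our result covers the discrete iteration for general critic classes and multimodal data.

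## 2 Brief Review of Wasserstein GANs and Gradient Layers

All probability measures are on $\mathbb R^d$ and have finite first moments. We denote the data distribution by $\nu$ and the initial generated distribution by $\mu_0$. By Kantorovich–Rubinstein duality [16, Chapter 5],

$$
W_1(\mu,\nu)=\min_{X\sim\mu,\;Y\sim\nu}\mathbb E|Y-X|=\max_{u\ 1\text{-Lipschitz}}\int u\,d(\nu-\mu).
$$

A maximizer $u$ is called a Kantorovich potential. A coupling and a 1-Lipschitz function are both optimal if and only if $u(Y)-u(X)=|Y-X|$ almost surely.

WGANs replace the 1-Lipschitz functions by a smaller class.

**Definition 1.** A *$\beta$-smooth shift-invariant class* is a nonempty set $\mathcal F\subset C^2(\mathbb R^d)$ with a penalty $P:\mathcal F\to[0,\infty)$ such that, for all $f\in\mathcal F$ and $z\in\mathbb R^d$,

$$
|\nabla f|\le1,\qquad \|\nabla^2f\|_{\rm op}\le\beta,\qquad f(\cdot+z)\in\mathcal F,\qquad P(f(\cdot+z))=P(f).
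$$

The penalty may be zero. We set

$$
\mathcal L(f,\mu)=\int f\,d(\nu-\mu)-P(f),\qquad \mathcal L(\mu)=\sup_{f\in\mathcal F}\mathcal L(f,\mu)\le W_1(\mu,\nu).
$$

Both are 1-Lipschitz in $\mu$ with respect to $W_1$. We analyze the functional gradient method of [15], allowing an optimization error $\delta\ge0$.

> **Algorithm 1 (Stacking gradient layers).** For $k=0,\dots,N-1$:
>
> 1. Choose $f_k\in\mathcal F$ with $\mathcal L(f_k,\mu_k)\ge\mathcal L(\mu_k)-\delta$.
> 2. Set $\mu_{k+1}=(\mathrm{id}+\eta\nabla f_k)_\sharp\mu_k$.

We write $T=N\eta$ for the total time.

**Definition 2.** The class is *$a$-accurate* at $\mu$ if $\mathcal L(\mu)\ge W_1(\mu,\nu)-a$.

Finite networks satisfy both definitions. Consider the following smooth version of the lattice construction of Lipschitz networks (cf. [1]), with $P=0$:

$$
f(x)=-\frac1\beta\log\sum_{i=1}^n\Big(\sum_{j=1}^n e^{\beta(w_{ij}\cdot x+c_{ij})}\Big)^{-1},\qquad |w_{ij}|\le1,\quad c_{ij}\in\mathbb R. \tag{1}
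$$

The gradient is a convex combination of the $w_{ij}$, and the Hessian is a difference of two matrices between $0$ and $\beta I$. Every 1-Lipschitz $u$ satisfies $u(x)=\min_y\max_{|w|\le1}\{u(y)+w\cdot(x-y)\}$. Restricting $y$ and $w$ to finite nets shows that (1) approximates all such $u$ uniformly on a given ball once $n$, and then $\beta$, are large. Outside the ball, the error grows with slope at most $2$. Since Algorithm 1 moves each sample by at most $T$, for any $a$ and $T$ one network size is $a$-accurate along every run of total time at most $T$.

The gradient penalty of WGAN-GP [8] depends on the positions of the samples. It is not shift-invariant, and our results do not cover it.

## 3 Entropy of Gradient Layers

We assume that the data density has *total variation at most $J$*, that is,

$$
\Big|\int\nabla\cdot\xi\,d\nu\Big|\le J\sup|\xi|\qquad\text{for all }\xi\in C_c^1(\mathbb R^d;\mathbb R^d). \tag{2}
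$$

For a smooth density $p$, one can take $J=\int|\nabla p|$. Finite Gaussian mixtures and uniform distributions on finite unions of convex bodies satisfy (2).

### 3.1 High-level idea

A gradient layer changes the differential entropy of $\mu$ by approximately $\eta\int\Delta f\,d\mu$. Smoothness alone bounds the loss by $\eta\beta d$, which deteriorates as the critics become sharper. However, if translations cannot improve $f$, then

$$
\int\Delta f\,d\mu\ \ge\ \int\Delta f\,d\nu\ \ge\ -J.
$$

Thus an optimal critic compresses the generated distribution no faster than it would compress the data. This is a form of the flow interchange principle of Matthes, McCann, and Savaré [12]. We use it with no structure on the loss except shift invariance.

### 3.2 Entropy inequality

**Proposition 1.** *Let $f\in\mathcal F$. If $z=0$ is a local maximizer of $z\mapsto\mathcal L(f(\cdot+z),\mu)$, then $\int\Delta f\,d(\nu-\mu)\le0$. If instead $\mathcal L(f,\mu)\ge\mathcal L(\mu)-\delta$ and $\nabla^2f$ is $\beta'$-Lipschitz, then*

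$$
\int\Delta f\,d(\nu-\mu)\le3d\,(\delta\beta'^2)^{1/3}.
$$

Fix a length scale $R>0$, and let $\gamma$ be the probability measure with density proportional to $e^{-|x|/R}$. The divergence $\mathrm{KL}(\mu\|\gamma)$ is finite exactly when $\mu$ has finite differential entropy.

**Proposition 2.** *Assume (2), $\eta\beta\le1/2$, and $\mathrm{KL}(\mu\|\gamma)<\infty$. If $f\in\mathcal F$ satisfies $\int\Delta f\,d(\nu-\mu)\le\tau$, then*

$$
\mathrm{KL}\big((\mathrm{id}+\eta\nabla f)_\sharp\mu\,\big\|\,\gamma\big)\le\mathrm{KL}(\mu\|\gamma)+\eta\Big(J+\frac1R+\tau+\eta\beta^2d\Big).
$$

Note that this bound requires neither a rich class nor a global optimum. It holds with $\tau=0$ for a network in $\mathcal F$ that is locally optimal in its first-layer biases.

## 4 Convergence Analysis

Throughout this section, let $0<a\le R/(2d)^4$. We assume $\beta\ge1/a$, which can be arranged by enlarging $\beta$. For $H\ge0$, put

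$$
\theta=(a/R)^{1/4},\qquad \kappa=\frac{2H+7}{\log(1/\theta)}.
$$

Given $\mu$, fix an optimal coupling $(X,Y)$ of $\mu$ and $\nu$. Let $E=\{|Y-X|\ge\theta R\}$ be the event that a sample is still far from its destination, and let $V=(Y-X)/|Y-X|$ on $E$.

The next proposition converts accuracy of the value of a critic into accuracy of its gradient. It uses no smoothness.

**Proposition 3.** *Suppose that $\mathrm{KL}(\mu\|\gamma)\le H$. Every 1-Lipschitz $f$ with $\int f\,d(\nu-\mu)\ge W_1(\mu,\nu)-3a$ satisfies*

$$
\mathbb E\big[\mathbf 1_E\,(1-\nabla f(X)\cdot V)\big]\le\kappa.
$$

The loss $\mathcal L$ need not be differentiable, and a layer need not decrease it. Following the analysis of weakly convex minimization [6] and its use in min-max problems [9], we work with the Moreau envelope

$$
\mathcal M(\mu)=\inf\Big\{\mathcal L(\mathrm{Law}(X'))+\frac\beta2\,\mathbb E|X'-X|^2\Big\}.
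$$

The infimum is over all pairs $(X,X')$ with $X\sim\mu$ and $\mathbb E|X'-X|^2<\infty$. Since $\mathcal L$ is 1-Lipschitz,

$$
\mathcal L(\mu)-\frac1{2\beta}\le\mathcal M(\mu)\le\mathcal L(\mu). \tag{3}
$$

**Proposition 4.** *Suppose that $\mathrm{KL}(\mu\|\gamma)\le H$, that the class is $a$-accurate at $\mu$, and that $f\in\mathcal F$ satisfies $\mathcal L(f,\mu)\ge\mathcal L(\mu)-\delta$. Then*

$$
\mathcal M\big((\mathrm{id}+\eta\nabla f)_\sharp\mu\big)\le\mathcal M(\mu)-\frac\eta4\,\mathbb P(E)+\eta\Big(\frac\kappa2+\beta\delta+\frac{\beta\eta}2\Big).
$$

We can now state the main result.

**Theorem 1.** *Assume (2) and $\mathrm{KL}(\mu_0\|\gamma)<\infty$. Let $0<a\le R/(2d)^4$ and $\beta\ge1/a$. Run Algorithm 1 with a $\beta$-smooth shift-invariant class that is $a$-accurate at $\mu_0,\dots,\mu_N$. Suppose that*

$$
\eta\le\frac1{dR\beta^2},\qquad \delta\le\frac a{R\beta},\qquad \int\Delta f_k\,d(\nu-\mu_k)\le\frac1R\quad(k<N). \tag{4}
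$$

*Then, with $H=\mathrm{KL}(\mu_0\|\gamma)+T(J+3/R)$,*

$$
W_1(\mu_N,\nu)\le e^{-T/(16R)}\,W_1(\mu_0,\nu)+\frac{20\,(T+4R)(H+4)}{\log(R/a)}+\omega .
$$

*Here $\omega=\int(|x|-2R)_+\,d(\mu_0+\nu)+T\,\nu(|x|>R)$, which is zero if $\mu_0$ and $\nu$ are supported in $\{|x|\le R\}$.*

By Proposition 1, the last condition in (4) is automatic for exact maximizers. It also holds for all sufficiently small $\delta$ when the Hessians are uniformly Lipschitz, as they are in (1).

Note that $\beta$ restricts the learning rate and the optimization error, but does not appear in the bound. Therefore the class can be enriched freely.

**Corollary 1.** *Let $\nu$ have a density of bounded variation, let $\mu_0$ have finite entropy, and let both have finite first moments. For every $\varepsilon>0$ there are $a,T_0>0$, depending only on $\varepsilon,\mu_0,\nu$, with the following property. For every $\beta$ and all sufficiently small $\eta$, any run of $N=\lfloor T_0/\eta\rfloor$ steps with exact maximizers in a $\beta$-smooth shift-invariant class that is $a$-accurate along the run satisfies $W_1(\mu_N,\nu)\le\varepsilon$. The same holds for approximate maximizers with sufficiently small $\delta$ if the Hessians in the class are uniformly Lipschitz.*

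Data without a density can be treated by smoothing the data alone. The convolution of $\nu$ with $\mathcal N(0,\sigma^2I)$ satisfies (2) with $J=\sqrt d/\sigma$ and lies within $\sigma\sqrt d$ of $\nu$ in $W_1$.

## 5 Limits of Gradient Layers

### 5.1 Sharpness of the rate

Suppose that $\mu_0$ and $\nu$ are supported in $\{|x|\le R\}$. Taking $T$ within $\eta$ of $16R\log\log(R/a)$ in Theorem 1 gives

$$
W_1(\mu_N,\nu)\le CR\,\big(1+\mathrm{KL}(\mu_0\|\gamma)+JR\big)\,\frac{(\log\log(R/a))^2}{\log(R/a)} \tag{5}
$$

for an absolute constant $C$. The following theorem shows that the dependence on $J$ and $a$ is optimal up to the iterated logarithms.

**Theorem 2.** *Let $d=1$ and $R=6$. There is an absolute constant $c>0$ such that, for all $J\ge4$ and $0<a\le c$, there exist*

- *distributions $\mu_0,\nu$ on $[-R,R]$ with $\mathrm{KL}(\mu_0\|\gamma)\le4$ and $\nu$ satisfying (2), and*
- *an $O(1/a)$-smooth shift-invariant class with $P=0$ that is $a$-accurate at every distribution on $[-R,R]$,*

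*with the following property. For every $\eta\le ca^2$, Algorithm 1 with $\delta=0$ has a unique run, and*

$$
W_1(\mu_k,\nu)\ge c\,\min\Big\{1,\frac{J}{\log(1/a)}\Big\}\qquad\text{for all }k.
$$

In the construction, the optimal critic has two flat spots of width about $a$ at which samples accumulate. The data hold the critic in place, so translating the flat spots away does not improve its value. This is a worst-case statement, and particular architectures may admit better rates.

### 5.2 Exact critics on singular data

WGANs were motivated by distributions on parallel line segments [2], where the exact critic still supplies a nonzero gradient. One may hope that such gradients suffice for convergence without any entropy argument. They do not.

**Theorem 3.** *Let*

$$
\nu=\tfrac9{10}\,\mathrm{Unif}([0,1]\times\{0\})+\tfrac1{10}\,\mathrm{Unif}([0,1]\times\{1\}).
$$

*For every $0<\eta\le1/100$ there are a singular distribution $\mu_0$ and a sequence $\mu_{k+1}=(\mathrm{id}+\eta\nabla f_k)_\sharp\mu_k$ of period two with the following properties.*

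1. *Each $f_k$ is a Kantorovich potential for $(\mu_k,\nu)$, and it is differentiable with $|\nabla f_k|=1$ at $\mu_k$-almost every point.*
2. *Every Kantorovich potential for $(\mu_k,\nu)$ that is differentiable $\mu_k$-almost everywhere gives the same update.*
3. *Each $\mu_k$ is supported within distance $2\eta$ of the lower segment, and $W_1(\mu_k,\nu)\ge0.08$.*

Two groups of samples take turns being assigned to the upper segment. Each group takes one step toward it and is then called back. The initialization depends on $\eta$, and we do not claim that the cycle is stable.

## 6 Conclusion

We have shown that gradient layers approach any data density of bounded variation from any initialization of finite entropy, given finite first moments and a small learning rate. The critics must be nearly optimal in a rich, smooth, shift-invariant class of 1-Lipschitz functions. We have also determined the worst-case dependence on the accuracy of the class up to iterated logarithms. Our analysis does not address the cost of optimizing the critic. It also leaves open whether exact nonsmooth critics succeed when the data have a regular density.

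# Appendix

## A Proofs of the Convergence Results

**Proof of Proposition 1.** Let $\Phi(z)=\mathcal L(f(\cdot+z),\mu)$. The penalty does not depend on $z$. By dominated convergence, $\Phi$ is $C^2$ and $\Delta\Phi(0)=\int\Delta f\,d(\nu-\mu)$. This is nonpositive at a local maximum.

In the second case, $\Phi\le\Phi(0)+\delta$ and $\nabla^2\Phi$ is $2\beta'$-Lipschitz. For each coordinate vector $e_i$ and each $h>0$, Taylor's formula gives

$$
2\delta\ge\Phi(he_i)+\Phi(-he_i)-2\Phi(0)\ge h^2\partial_{ii}\Phi(0)-\tfrac23\beta'h^3.
$$

Take $h=(\delta/\beta')^{1/3}$, passing to the limit if $\delta$ or $\beta'$ is zero, and sum over $i$. ∎

**Proof of Proposition 2.** The map $G=\mathrm{id}+\eta\nabla f$ is a $C^1$ diffeomorphism because $\eta\beta\le1/2$. By the change of variables formula,

$$
\mathrm{KL}(G_\sharp\mu\|\gamma)=\mathrm{KL}(\mu\|\gamma)-\int\log\det(I+\eta\nabla^2f)\,d\mu+\int\frac{|G(x)|-|x|}R\,d\mu .
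$$

The last term is at most $\eta/R$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$
-\int\log\det(I+\eta\nabla^2f)\,d\mu\le-\eta\int\Delta f\,d\mu+\eta^2\beta^2d\le\eta\tau-\eta\int\Delta f\,d\nu+\eta^2\beta^2d.
$$

Apply (2) to $\chi(x/n)\nabla f(x)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near the origin. Letting $n\to\infty$ gives $|\int\Delta f\,d\nu|\le J$. ∎

**Proof of Proposition 3.** Put $r=\theta R$ and $\zeta=r\theta^2/2$. Let $u$ be a Kantorovich potential and let $h=(f+u)/2$. Since $\mu$ has a density, $f$ and $u$ are almost surely differentiable at $X$. On $E$, the function $u$ increases at unit rate along $[X,Y]$, so $\nabla u(X)=V$. Hence $|\nabla h(X)|^2\le(1+\nabla f(X)\cdot V)/2$, that is,

$$
1-\nabla f(X)\cdot V\le2\big(1-|\nabla h(X)|^2\big)\qquad\text{on }E. \tag{6}
$$

We compare $h$ with its sup-convolution (cf. [10]),

$$
g(x)=\max_y\Big\{h(y)-\frac{|y-x|^2}{2r}\Big\}-\frac r2 .
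$$

The function $g$ is 1-Lipschitz, $g\le h$, and $g+|x|^2/(2r)$ is convex. Let $A=\{h-g<\zeta\}$.

We first show that most far samples lie in $A$. On $E$, the choice $y=X+rV$ gives

$$
h(X)-g(X)\le h(X)-h(X+rV)+r\le|Y-X|-h(Y)+h(X).
$$

The right side is always nonnegative and has expectation at most $3a/2$. By Markov's inequality,

$$
\mathbb P(E\cap\{X\notin A\})\le\frac{3a}{2\zeta}=3\theta. \tag{7}
$$

We next show that $|\nabla h|$ is close to $1$ on most of $A$, as measured by $\gamma$. If $g$ is differentiable at $x$ and $y$ attains the maximum, then $\nabla g(x)=(y-x)/r$. Since $h(y)-h(x)\le|y-x|$,

$$
h(x)-g(x)\ge\frac r2\big(1-|\nabla g(x)|\big)^2.
$$

Thus $|\nabla g|\ge1-\theta$ almost everywhere on $A$. Set $\varphi=(\zeta-h+g)_+$ and $w=\mathbf 1_A(1-|\nabla h|^2)$. Then $0\le\varphi\le\zeta$ and $0\le w\le1$. Almost everywhere,

$$
\nabla\varphi\cdot\nabla g=\mathbf 1_A\big(|\nabla g|^2-\nabla h\cdot\nabla g\big)\ge\tfrac12\mathbf 1_A\big(|\nabla g|^2-|\nabla h|^2\big)\ge\frac w2-\theta. \tag{8}
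$$

The convexity of $g+|x|^2/(2r)$ implies

$$
\int\nabla\psi\cdot\nabla g\,dx\le\frac dr\int\psi\,dx
$$

for every nonnegative Lipschitz $\psi$ with compact support. Because $\nabla g$ is bounded, a cutoff extends this inequality to the product of $\varphi$ and the density of $\gamma$. The logarithm of that density is $1/R$-Lipschitz, so

$$
\int\nabla\varphi\cdot\nabla g\,d\gamma\le\zeta\Big(\frac dr+\frac1R\Big)\le d\theta^2\le\theta.
$$

Together with (8), this gives $\int w\,d\gamma\le4\theta$.

We finally pass from $\gamma$ to $\mu$. Let $\Lambda=\log(1/\theta)$. By convexity, $e^{\Lambda w}\le1+w/\theta$. The Donsker–Varadhan inequality yields

$$
\Lambda\int w\,d\mu\le\mathrm{KL}(\mu\|\gamma)+\log\int e^{\Lambda w}d\gamma\le H+\log5\le H+2.
$$

Combining this with (6), (7), and $\theta\Lambda\le1/e$, we obtain

$$
\mathbb E\big[\mathbf 1_E(1-\nabla f(X)\cdot V)\big]\le\frac{2(H+2)}\Lambda+6\theta\le\kappa. \qquad ∎
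$$

**Proof of Proposition 4.** Write $\mu^+=(\mathrm{id}+\eta\nabla f)_\sharp\mu$. Take any pair $(X,X')$ in the definition of $\mathcal M(\mu)$. Let $\mu'$ be the law of $X'$ and put $C=\mathcal L(\mu')+\frac\beta2\mathbb E|X'-X|^2$. By the smoothness of $f$,

$$
\mathcal L(\mu')\ge\mathcal L(f,\mu')\ge\mathcal L(\mu)-\delta-\mathbb E[\nabla f(X)\cdot(X'-X)]-\frac\beta2\mathbb E|X'-X|^2.
$$

Hence $\mathbb E[\nabla f(X)\cdot(X'-X)]\ge\mathcal L(\mu)-\delta-C$. Using the pair $(X+\eta\nabla f(X),X')$ for $\mu^+$, we get

$$
\mathcal M(\mu^+)\le C-\beta\eta\,(\mathcal L(\mu)-\delta-C)+\frac{\beta\eta^2}2.
$$

Letting $C$ decrease to $\mathcal M(\mu)$ gives

$$
\mathcal M(\mu^+)\le\mathcal M(\mu)-\eta\beta\big(\mathcal L(\mu)-\mathcal M(\mu)\big)+\eta\Big(\beta\delta+\frac{\beta\eta}2\Big). \tag{9}
$$

We next bound $\mathcal L(\mu)-\mathcal M(\mu)$ from below. Return to the optimal coupling $(X,Y)$. Put $m=\mathbb P(E)$ and $s=1/(2\beta)$, and now let $\mu'$ be the law of $X'=X+sV\mathbf 1_E$. For $0<\epsilon\le a$, choose $f'\in\mathcal F$ with $\mathcal L(f',\mu')\ge\mathcal L(\mu')-\epsilon$. Since $W_1(\mu,\mu')\le s\le a/2$ and $P\ge0$,

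$$
\int f'\,d(\nu-\mu)\ge\mathcal L(f',\mu)\ge\mathcal L(\mu)-2s-\epsilon\ge W_1(\mu,\nu)-3a.
$$

Proposition 3 therefore applies to $f'$ at $\mu$. By the smoothness of $f'$,

$$
\mathcal L(\mu')-\epsilon\le\mathcal L(f',\mu')\le\mathcal L(\mu)-s(m-\kappa)+\frac\beta2s^2m.
$$

Letting $\epsilon\to0$, we find $\mathcal M(\mu)\le\mathcal L(\mu)-s(m-\kappa)+\beta s^2m$. Thus $\beta(\mathcal L(\mu)-\mathcal M(\mu))\ge m/4-\kappa/2$. Substituting this into (9) proves the claim. ∎

**Proof of Theorem 1.** By (4) and $\beta\ge1/a$, we have

$$
\beta\eta\le a/R\le1/2,\qquad \beta\delta\le a/R,\qquad \delta\le a,\qquad \eta\le R/2.
$$

Proposition 2 gives $\mathrm{KL}(\mu_k\|\gamma)\le H$ for all $k\le N$. Hence Propositions 3 and 4 apply to $(f_k,\mu_k)$ for every $k<N$.

We first show that little mass escapes to infinity. Let $Q(x)=(|x|-2R)_+$. Fix $k<N$, let $(X,Y)$ be the optimal coupling for $\mu_k$, and put $X^+=X+\eta\nabla f_k(X)$. There are three cases.

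- If $|Y|>R$, then $Q(X^+)-Q(X)\le\eta$.
- If $|X|<3R/2$, then $Q(X^+)=0$.
- Otherwise, $|Y-X|\ge R/2\ge\max\{\eta,\theta R\}$ and $|Y-X|\le5(|X|-|Y|)$. Thus $E$ occurs, and the convexity of the norm gives $|X+\eta V|\le|X|-\eta/5$. Moreover,
$$
|\nabla f_k(X)-V|\le\tfrac15+\tfrac54|\nabla f_k(X)-V|^2\le\tfrac15+\tfrac52\big(1-\nabla f_k(X)\cdot V\big).
$$
Hence $Q(X^+)-Q(X)\le\frac52\eta\,(1-\nabla f_k(X)\cdot V)$.

Taking expectations, applying Proposition 3, and summing over the steps, we obtain

$$
\int Q\,d(\mu_k+\nu)\le\omega+\tfrac52T\kappa\qquad(k\le N).
$$

Let $m_k$ be the probability of $E$ at step $k$. Since $|Y-X|\le\theta R+4R\,\mathbf 1_E+Q(X)+Q(Y)$,

$$
\mathcal M(\mu_k)\le W_1(\mu_k,\nu)\le4Rm_k+\theta R+\omega+\tfrac52T\kappa .
$$

We substitute the resulting lower bound on $m_k$ into Proposition 4:

$$
\mathcal M(\mu_{k+1})\le\Big(1-\frac\eta{16R}\Big)\mathcal M(\mu_k)+\frac\eta{16R}\Big(\omega+\big(\tfrac52T+8R\big)\kappa+\theta R+24a\Big).
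$$

By (3) and accuracy, $W_1(\mu_N,\nu)\le\mathcal M(\mu_N)+2a$. Iterating the recursion therefore gives

$$
W_1(\mu_N,\nu)\le e^{-T/(16R)}W_1(\mu_0,\nu)+\omega+\big(\tfrac52T+8R\big)\kappa+\theta R+26a.
$$

Since $\theta\le1/2$ and $\theta\log(1/\theta)\le1/e$, we have $\theta R+26a\le5\theta R\le\kappa R$. The theorem follows from $\kappa\le8(H+4)/\log(R/a)$. ∎

**Proof of Corollary 1.** Choose $n\ge1$ with $e^{-n}W_1(\mu_0,\nu)\le\varepsilon/3$, and set $T_0=16R(n+1)$. Finite first moments imply $R\,\nu(|x|>R)\to0$ and $\int(|x|-2R)_+d(\mu_0+\nu)\to0$ as $R\to\infty$. Fix $R$ so that $\omega\le\varepsilon/3$ for all $T\le T_0$. Then choose $a\le R/(2d)^4$ so that the middle term in Theorem 1 is at most $\varepsilon/3$ for all $T\le T_0$. Enlarge $\beta$ to $1/a$ if necessary. For small $\eta$ and $\delta$, Proposition 1 gives (4), and $T\ge16Rn$. Theorem 1 now applies. ∎

## B Proofs of the Negative Results

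**Proof of Theorem 2.** Put

$$
\alpha=\frac a{100},\qquad s=\frac1{1400\log(1/\alpha)},\qquad m=\min\Big\{1,\frac{Js}2\Big\}.
$$

We take $c$ small enough that $8\pi\alpha<s\le1/8$ and $\eta\le\alpha^2/4$.

*The construction.* Let $\nu'$, $\rho_0$, and $\lambda$ be uniform on $[-s,s]$, on $\{2\le|x|\le3\}$, and on $[5,6]$, respectively. Set

$$
\nu=m\nu'+(1-m)\lambda,\qquad \mu_0=m\rho_0+(1-m)\lambda.
$$

The density of $\nu$ has total variation at most $m/s+2\le J$. The density of $\mu_0$ is at most $1$, so $\mathrm{KL}(\mu_0\|\gamma)\le1+\log12\le4$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[\alpha/2,5]$, equals $1$ on $[\alpha,4]$, and has $|\chi'|=O(1/\alpha)$. Let $f_*$ be the even function with $f_*(0)=0$ and

$$
f_*'(x)=-\chi(x)\,v(x-1)\quad(x\ge0),\qquad v(t)=\frac{t^2}{t^2+\alpha^2}.
$$

Let $\mathcal F$ consist of the translates of $f_*$ and all $C^2$ functions with $|f'|\le1-8\alpha$ and $|f''|\le\beta$. Here $\beta=C/\alpha$ for a large absolute constant $C$. By mollification, every 1-Lipschitz function is within $\alpha$ of a 1-Lipschitz function with $|f''|\le\beta$. Hence, for every $\mu$ on $[-6,6]$,

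$$
\mathcal L(\mu)\ge(1-8\alpha)\big(W_1(\mu,\nu)-2\alpha\big)\ge W_1(\mu,\nu)-a.
$$

We prove by induction that $f_*$ is the unique maximizer at every step. Suppose that it has been used at all steps before $k$.

*The distribution at step $k$.* The component $\lambda$ does not move. The remaining samples move symmetrically, and $t=|x|-1$ evolves by $G(t)=t-\eta v(t)$. We have $|v'|\le1/\alpha$ and $|v''|\le2/\alpha^2$. Thus $G'\ge1/2$ and $0<G(t)<t$ for $t>0$. Consequently $\mu_k=m\rho_k+(1-m)\lambda$, where $\rho_k$ is symmetric and concentrated on $\{1<|x|\le3\}$.

Let $p_j$ be the density of $t$ at step $j$. By Taylor's formula, $v(G(t))\le v(t)\big(G'(t)+\eta^2v(t)/\alpha^2\big)$. Therefore

$$
p_{j+1}(G(t))\,v(G(t))\le p_j(t)v(t)\Big(1+\frac{2\eta^2v(t)}{\alpha^2}\Big)\le p_j(t)v(t)\,e^{(t-G(t))/2}.
$$

Each sample travels at most $2$, and $p_0v\le1$, so $p_k\le3/v$. The variable $\xi=t/\alpha$ thus has density at most $3\alpha(1+\xi^{-2})$. Splitting at $\xi=\alpha$ and $\xi=1$, we get

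$$
\mathbb E\min\{\xi,\xi^{-2}\}\le\alpha+6\alpha\log(1/\alpha)+6\alpha\le13\alpha\log(1/\alpha). \tag{10}
$$

*Critics other than small translates.* Let $q(x)=\nu'([0,|x|])-\rho_k([0,|x|])$. Then $0\le q\le1/2$, with $q=1/2$ for $s\le|x|\le1$ and $q=0$ for $|x|\ge3$. Integration by parts gives

$$
\int f\,d(\nu'-\rho_k)=\int q\,dx-\Gamma(f),\qquad \Gamma(f)=\int\big(1+\operatorname{sgn}(x)f'(x)\big)\,q(x)\,dx .
$$

The integrand of $\Gamma$ is nonnegative for 1-Lipschitz $f$ and vanishes for $f=-|x|$. Hence $W_1(\rho_k,\nu')=\int q\ge3/4$. We compare three kinds of critics.

- For $f_*$, we have $\Gamma(f_*)\le\alpha+\int_{\mathbb R}(1-v)\le5\alpha$.
- If $|f'|\le1-8\alpha$, then $\Gamma(f)\ge6\alpha$.
- If $f=f_*(\cdot-z)$ with $z>1/4$, then $f'\ge0$ on $[0,1/4]$, so $\Gamma(f)\ge1/16>5\alpha$. The case $z<-1/4$ is symmetric.

*Small translates.* The functions $A(z)=\int f_*(x+z)\,d\nu'$ and $B(z)=\int f_*(x+z)\,d\rho_k$ are even. It remains to show that $A(z)-B(z)<A(0)-B(0)$ for $0<z\le1/4$.

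We have $f_*'\le0$ on $[0,\infty)$ and $f_*'\le-1/2$ on $[s,1/2]$. Hence

$$
A'(z)=\frac1{2s}\int_{|z-s|}^{z+s}f_*'\le-\frac{\min\{z,s\}}{4s},\qquad A(0)-A(z)\ge\frac{z\min\{z,s\}}{8s}. \tag{11}
$$

On $[\alpha,4]$, the function $f_*$ equals $-x+\alpha\arctan((x-1)/\alpha)$ up to a constant. By the symmetry of $\rho_k$,

$$
B(z)-B(0)=\frac\alpha2\,\mathbb E\,S(\xi,z/\alpha),\qquad S(\xi,y)=\arctan(\xi+y)+\arctan(\xi-y)-2\arctan\xi .
$$

Clearly $|S|\le2\pi$. Since $S(0,y)=0$ and $|\arctan'''|\le2$, we also have $|S|\le2y^2\xi$. For $\xi\ge1$ and $0\le y\le\xi/2$, the bound $|\arctan''x|\le2/x^3$ gives $|S|\le16y^2/\xi^2$. For $y>\xi/2$, we have $2\pi\le26y^2/\xi^2$. In all cases $|S|\le26y^2\min\{\xi,\xi^{-2}\}$, and (10) yields

$$
|B(z)-B(0)|\le\min\big\{\pi\alpha,\ 169z^2\log(1/\alpha)\big\}.
$$

The lower bound in (11) equals $175z^2\log(1/\alpha)$ for $z\le s$, and it exceeds $\pi\alpha$ for $z\ge s$. This completes the induction.

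Finally, $W_1(\mu_k,\nu)=mW_1(\rho_k,\nu')\ge3m/4$ for every $k$, which is the claimed bound. ∎

**Proof of Theorem 3.** Let $n=\lfloor1/(5\eta)\rfloor$, $p=1/n$, $b=p/9$, and $h=p/8$. Then

$$
p\le\tfrac1{20},\qquad b<\eta\le\tfrac p5,\qquad h+\eta\le\min\{2\eta,\tfrac{13}{40}p\}.
$$

We first work in the strip $[0,p]\times\mathbb R$, with points $z=(x,y)$ and the reflection $\sigma(x,y)=(p-x,y)$. We multiply all masses by $10/9$, so that the data have density $1$ on the lower segment and $1/9$ on the upper segment.

*The configuration.* Let $o=(0,-1/8)$. For $t\in[0,b]$, let $e_t$ be the unit vector from $o$ toward $(t,0)$. This ray meets the upper segment at $(9t,1)$. The generated mass consists of three groups, with the following destinations.

| Group | Position | Mass | Destination |
|---|---|---|---|
| I | $(t,0)+he_t$, $\ t\in[0,b]$ | $dt$ | $(9t,1)$ |
| II | $\sigma\big((t,0)+(h+\eta)e_t\big)$, $\ t\in[0,b]$ | $dt$ | $(p-t,0)$ |
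| III | $(x,0)$, $\ x\in[0,p-\eta]$ | $\frac{p-b}{p-\eta}\,dx$ | $\big(\frac{p-b}{p-\eta}x,\,0\big)$ |

The destinations reproduce the data in the strip, and almost every sample differs from its destination.

Move each sample by $\eta$ in the direction of its destination. Group I becomes the reflection of group II, and group II becomes the reflection of group I. Group III becomes uniform on $[\eta,p]\times\{0\}$, which is its own reflection. Thus one step reflects the whole configuration.

*The critic.* Define the 1-Lipschitz functions

$$
U(z)=|z-o|-\tfrac18,\qquad D(z)=p-b+\sqrt{b^2+\tfrac1{64}}-|z-\sigma(o)|,
$$

$$
F(z)=\max\big\{U(z),\ \min\{x,D(z)\}\big\}.
$$

For $0<x\le p$, we have $U(x,0)\le4x^2\le x/5$. The difference $D(x,0)-x$ is strictly decreasing and vanishes at $x=p-b$. Also $D(x,0)\ge p-b$ on $[p-b,p]$. Therefore, on the lower segment, $F=x$ on $[0,p-b]$ and $F=D$ on $[p-b,p]$. On the upper segment, $U\ge1>x$, so $F=U$.

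We now identify $F$ near the generated samples in the open strip.

- In group I, $U\ge h>b(1+8h)\ge x$. Hence $F=U$ in a neighborhood.
- In group II, the sample $z$ lies at distance $h+\eta$ from $(p-t,0)$, in a direction that is not horizontal. Hence $D(z)=D(p-t,0)-(h+\eta)<x$. Moreover,
$$
D(z)\ge\tfrac89p-\tfrac{13}{40}p>\tfrac15p+\tfrac{13}{40}p\ge U(z).
$$
Hence $F=D$ in a neighborhood.
- In group III, $0<x<p-b$, so $U<x<D$. Hence $F=x$ in a neighborhood.

In each group, the increase of $F$ from a sample to its destination equals their distance. Also, $\nabla F$ at the sample is the unit vector toward the destination.

*The cycle.* Tile $[0,1]\times\mathbb R$ by $n$ strips that alternately carry this configuration and its reflection. After restoring the total mass to $1$, this defines $\mu_0$. The function

$$
f_0(x,y)=F\big(\operatorname{dist}(x,2p\mathbb Z),\,y\big)
$$

is 1-Lipschitz. By the optimality criterion in Section 2, it is a Kantorovich potential and the above coupling is optimal.

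One step reflects the configuration in every strip. The same argument then applies to $\mu_1$ with $f_1(x,y)=F(\operatorname{dist}(x,p+2p\mathbb Z),y)$, and gives $\mu_2=\mu_0\ne\mu_1$. This proves the first property.

Every Kantorovich potential increases at unit rate along the segments of an optimal coupling. Its gradient at a sample, if it exists, must therefore be the same unit vector. This proves the second property.

All samples lie in $[0,1]\times[0,2\eta]$. Testing with the function $(x,y)\mapsto y$ gives $W_1(\mu_k,\nu)\ge1/10-2\eta\ge0.08$. ∎
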